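\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Timely Estimation With Memory: Optimal Sampling\\ When Updates Partially Reset the Age}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Ornstein-Uhlenbeck process is sampled at signal-independent times, and its quantized samples are sent with {\it infinite incremental redundancy} (IIR) or {\it fixed redundancy} (FR) coding, with i.i.d.\ decoding outcomes. The known optimal policies for these schemes assume that the receiver uses only its latest message. Here it may use all of them, so that a delivery lowers an {\it effective age} $a$ to a value $r(a)$ instead of zero. The main result concerns FR: for every concave $r$ with $0\le r(a)<a$ for $a>0$, just-in-time sampling minimizes the long term average of {\it every} nondecreasing penalty of the effective age, almost surely and among all causal policies. The case $r\equiv0$ is the theorem of Arafa, Banawan, Seddik and Poor. The result fails for some nondecreasing, $1$-Lipschitz, nonconcave $r$. It covers the Kalman filter when quantization is modeled by the Gaussian test channel. For that filter and the mean square error criterion, a variance threshold is proved optimal for IIR, and more generally for stop-and-wait links with i.i.d.\ losses and delays of finite mean. A closed-form lower bound on the FR error of arbitrary $\ell$-bit encoders also follows.
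\end{abstract}

\section{Introduction}

Sampling for remote estimation is often solved by writing the estimation error as a function of the {\it age-of-information} (AoI). This is exact for perfect samples of a Markov process taken at signal-independent times, since the newest sample makes the others useless. Quantized samples do not have this property: an old message still helps to remove the noise in a new one. This paper finds optimal sampling policies for an Ornstein-Uhlenbeck (OU) process when the receiver has {\it memory}.

The AoI is the current time minus the time stamp of the newest delivered sample. Under random delay, waiting before sampling can reduce it, and threshold policies are optimal for increasing age-penalties \cite{sun-wait,sun-cyr} and for estimating an OU process from perfect samples \cite{ornee-ou}. Coded updates are studied in \cite{yates-erasure}, and preemption under general penalties in \cite{li-preempt}. In all of these works a delivery erases the past.

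Estimators with memory are standard in networked control \cite{sinopoli,khina}. For scalar Kalman filters in slotted time with costly observations, threshold schedules are studied in \cite{leong,dance}. Those models have neither random service times nor real-valued waiting times. With random service times, \cite{fusion} formulates full-history estimation of correlated Wiener processes as a semi-Markov decision process on the error covariance. For noisy samples of an OU process under random delay, \cite{ornee-noisy} gives performance bounds and leaves the optimal sampler open.

The works closest to this one are \cite{arafa-isit,arafa-tcom,pan}. Arafa, Banawan, Seddik and Poor \cite{arafa-isit} consider a receiver that uses only its latest message. Among stationary deterministic policies, and for differentiable increasing age-penalties, they show that a threshold policy is optimal for {\it infinite incremental redundancy} (IIR), and that zero-wait is optimal for {\it fixed redundancy} (FR). Zero-wait becomes {\it just-in-time} sampling if transmission and decoding overlap. Pan, Bedewy, Sun and Shroff \cite[Theorem~1, Corollary~3]{pan} extend the threshold and zero-wait results to randomized causal policies and to lossy links with random two-way delay, under regeneration and growth conditions. Their cost is still a function of the AoI. The journal version of \cite{arafa-isit} notes that its estimator may be suboptimal, and defers the use of earlier samples to future work \cite[footnote~3]{arafa-tcom}.

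We describe memory by an {\it effective age}, which a delivery maps from $a$ to $r(a)$; the device is the virtual age of imperfect repair models \cite{kijima}. Epochs are then no longer independent. For FR this removes the reason given in \cite{arafa-isit} for not waiting, namely that all epochs start from the same age: {\it after a run of successes the error is unusually low, and it might pay to linger there.}

Our main result, Theorem~\ref{thm_fr}, shows that it never pays when $r$ is concave. With i.i.d.\ decoding errors, just-in-time sampling is almost surely optimal among all causal policies, for all nondecreasing penalties at once. The FR results of \cite{arafa-isit,pan} are the case $r\equiv0$, and Lemma~\ref{lem_example} shows that concavity cannot be dropped. For IIR, and for the two-way delay links of \cite{pan}, Theorem~\ref{thm_iir} shows that a variance threshold minimizes the minimum mean square error (MMSE) of the Kalman filter. This second theorem concerns the MMSE and not general penalties. Sampling is signal-independent throughout, and statements about the Kalman filter use the Gaussian test channel as the quantizer model.

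\section{System Model and MMSE Estimation With Memory}

Let $X_t$ be an OU process with $X_0=0$, parameters $\theta,\sigma>0$, and steady state variance $v=\sigma^2/2\theta$. For $t\ge s$, $X_t-e^{-\theta(t-s)}X_s$ is a centered Gaussian variable of variance $v\,h(t-s)$, independent of the past up to $s$, where
\begin{align}
h(a)\triangleq1-e^{-2\theta a}.
\end{align}
Without new information, an error variance $vx$ therefore grows in $t$ time units to $v\varphi_t(x)$, where
\begin{align}
\varphi_t(x)\triangleq1-(1-x)e^{-2\theta t},\qquad \varphi_t(h(a))=h(a+t).
\end{align}

The $k$th sample is taken at time $S_k$, with $0\le S_1\le S_2\le\dots$, and is quantized into an $\ell$-bit message. The receiver finishes processing it at time $D_k$, with $D_0=0$. We set $\gamma_k=1$ if it is decoded and $\gamma_k=0$ if it is discarded. Messages carry time stamps. All times and outcomes are independent of the process and of the quantization noise.

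As in \cite{arafa-isit}, a codeword has $n$ bits, a bit takes $T_b$ time units, and a decoding attempt takes $\beta$ time units. Put $\bar n=nT_b+\beta$. IIR keeps adding redundancy until the message is decoded, which gives a random delay. FR makes one attempt per sample.

Let $\delta=2^{-2\ell}$. The distortion $\delta v$ used in \cite{arafa-isit} is attained by the Gaussian test channel \cite{cover}
\begin{align}\label{eq_test}
\tilde X_{S_k}=(1-\delta)(X_{S_k}+Q_k),\qquad Q_k\sim\mathcal N(0,Nv),\qquad N\triangleq\frac{\delta}{1-\delta}.
\end{align}
We take the $Q_k$'s i.i.d.\ and independent of $X$. Given the times and outcomes, the MMSE estimator based on {\it all} decoded messages is the Kalman filter. A decoded message changes the error variance at its sampling time from $vx$ to $vR_{\rm KF}(x)$. We also use the map $R_{\rm PR}$ of ideal predictive quantization, in which the $\ell$ bits describe only what the receiver does not know:
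\begin{align}
R_{\rm KF}(x)=\frac{Nx}{N+x},\qquad R_{\rm PR}(x)=\delta x.
\end{align}

For such a map $R$, define the {\it reset map} $r=h^{-1}\circ R\circ h$. For any reset map $r$, define effective time stamps by $U_0=0$ and
\begin{align}\label{eq_U}
U_k=\begin{cases}S_k-r(S_k-U_{k-1}),&\gamma_k=1,\\ U_{k-1},&\gamma_k=0,\end{cases}
\end{align}
and define the {\it effective age} by
\begin{align}
\Delta(t)=t-U_k,\qquad D_k\le t<D_{k+1}.
\end{align}
By induction on $k$, the Kalman filter has MMSE $v\,h(\Delta(t))$ when $R=R_{\rm KF}$. For $r\equiv0$, $\Delta(t)$ is the usual AoI, and the steady state error of the latest-message receiver is $v\big(1-(1-\delta)e^{-2\theta\Delta(t)}\big)$ \cite{arafa-isit}.

Our two theorems use the following conditions.
\begin{itemize}
\item[(A1)] $r$ is concave on $[0,\infty)$, $r(0)=0$, and $0\le r(a)<a$ for $a>0$.
\item[(A2)] $R\in C^3[0,1]$, $R(0)=0$, $R(x)<x$ for $x>0$, and $R'\ge0$, $R''\le0$, $R'''\ge0$.
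\end{itemize}
The maps $R_{\rm KF}$, $R_{\rm PR}$ and $R\equiv0$ all satisfy (A2).

\begin{lemma}\label{lem_kappa}
Under (A2), the function
\begin{align}
\kappa(x)\triangleq\frac{(1-x)R'(x)}{1-R(x)}
\end{align}
is nonincreasing on $[0,1]$, with $0\le\kappa\le1$, $\kappa(x)<1$ for $x>0$, and $\kappa(1)=0$. Moreover $r'=\kappa\circ h$, and $r$ satisfies (A1).
\end{lemma}
\begin{Proof}
We have $0\le R'\le R'(0)\le1$, and $R'$ is nonincreasing. The ratio $(1-x)/(1-R(x))$ is less than $1$ for $x>0$ and vanishes at $1$. It is nonincreasing, since its derivative has the sign of $(1-x)R'(x)-(1-R(x))\le0$. The chain rule gives $r'=\kappa\circ h$, so $r$ is concave. Finally, $R(x)<x$ gives $r(a)<a$.
\end{Proof}

The map $R_{\rm PR}$ yields a bound for actual encoders. The argument is the standard one for sequential coding; see \cite{tatikonda,khina}.

\begin{lemma}\label{lem_epi}
Replace \eqref{eq_test} by any encoder whose $k$th message takes at most $2^\ell$ values and depends on the path of $X$ up to $S_k$ and on earlier outcomes. Given the times and outcomes, every estimator based on the decoded messages has mean square error at least $v\,h(\Delta(t))$, where $\Delta$ is computed with $R_{\rm PR}$.
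\end{lemma}
\begin{Proof}
Fix the times and outcomes. For $t\ge S_k$, let $v\nu_k(t)$ be the conditional entropy power of $X_t$ given the decoded messages among the first $k$. Then $\nu_0=h$. The conditional entropy power inequality \cite{cover} gives $\nu_k(t)\ge\varphi_{t-S_k}(\nu_k(S_k))$. A message lowers differential entropy by at most $\ell$ bits, so $\nu_k(S_k)\ge\delta\,\nu_{k-1}(S_k)$ if $\gamma_k=1$, while $\nu_k=\nu_{k-1}$ if $\gamma_k=0$. By induction $\nu_k(t)\ge h(t-U_k)$. Mean square error is at least conditional entropy power.
\end{Proof}

\section{Problem Formulation: General Reset Maps}

A {\it causal policy} chooses each finite time $S_k$ from the outcomes and delays of attempts $1,\dots,k-1$ and an independent random seed. It need not be stationary, and its waiting times need not be bounded. We call a policy {\it optimal with value $\lambda$} if its time-average cost converges to $\lambda$ almost surely (a.s.), and the lower limit of the time-average cost of every causal policy is at least $\lambda$ a.s. By Fatou's lemma, the lower bound then holds for expected averages too. We write $p=\mathbb P(\gamma_k=1)>0$ and $q=1-p$.

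We treat IIR within a larger class of stop-and-wait links. Attempt $k$ has forward delay $Y_k$ and round-trip time $L_k$, so $D_k=S_k+Y_k$ and feedback arrives at $C_k=S_k+L_k$, with $C_0=0$. The triples $(\gamma_k,Y_k,L_k)$ are i.i.d.\ copies of $(\gamma,Y,L)$, where $0<Y\le L$ and $\E[L]<\infty$. The components of a triple may be dependent. The problem is to minimize the MMSE, normalized by $v$:
\begin{align}\label{opt_iir}
\min_{\{S_k\}}\ \liminf_{T\to\infty}\frac1T\int_0^Th(\Delta(t))\,dt\qquad\text{s.t.}\quad S_k\ge C_{k-1}.
\end{align}
IIR is the case $\gamma\equiv1$ and $L=Y$.

For FR, the $\gamma_k$'s are i.i.d., and the cost is any nondecreasing $g:[0,\infty)\to\mathbb R$. We let the policy choose $D_k$ together with $S_k$. For a given $K>0$, the problem is
\begin{align}\label{opt_fr}
\min_{\{S_k,D_k\}}\ \liminf_{T\to\infty}\frac1T\int_0^Tg(\Delta(t))\,dt\qquad\text{s.t.}\quad D_k\ge S_k+\bar n,\quad D_{k+1}\ge D_k+K,\quad k\ge1.
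\end{align}
The {\it just-in-time} policy is $S_k=kK$, $D_k=S_k+\bar n$.

\begin{remark}
Problem \eqref{opt_fr} covers both FR systems of \cite{arafa-isit}. If the sender must wait for feedback, take $K=\bar n$; just-in-time is then zero-wait. If transmission overlaps with decoding, then $S_{k+1}\ge S_k+nT_b$ and $D_k=\max\{S_k+nT_b,D_{k-1}\}+\beta$, and the constraints hold with $K=\max\{nT_b,\beta\}$. Just-in-time is feasible in both systems. Its competitors in \eqref{opt_fr} may even use feedback that has not yet arrived.
\end{remark}

\section{The IIR Scheme: Solution of Problem \eqref{opt_iir}}

In this section, time is scaled so that $2\theta=1$. Following Dinkelbach \cite{dinkelbach}, as in \cite{arafa-isit}, we introduce a trial value $\lambda\in[0,1]$ for the average cost. Since the problem no longer splits into epochs, we also need a function $f$ that represents the marginal cost of waiting. Let $\mathcal F_\lambda$ be the set of nonnegative, nondecreasing, convex, $1$-Lipschitz functions $f$ on $[0,1]$ with $f(1)=1-\lambda$. For continuous $f$ define
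\begin{align}
H_f(x)&=\E\big[\gamma\big(\lambda-\varphi_Y(x)+f(\varphi_L(x))\big)\big],\\
F_f(x)&=\E\big[\gamma(\varphi_Y(x)-\lambda)+(1-\gamma)f(\varphi_L(x))\big]+\kappa(x)H_f(R(x)),\label{eq_F}\\
(\mathcal T_\lambda f)(x)&=\min_{x\le y\le1}\,[F_f(y)]^+,
\end{align}
where $[\cdot]^+=\max(\cdot,0)$.

\begin{theorem}\label{thm_iir}
Assume (A2). For each $\lambda\in[0,1]$, $\mathcal T_\lambda$ has a unique fixed point $f_\lambda$ in $\mathcal F_\lambda$, and its iterates converge to it geometrically. Put $F_\lambda=F_{f_\lambda}$, $\Psi_\lambda(a)=\int_0^af_\lambda(h(s))\,ds$, and
\begin{align}
\Pi(\lambda)=\E[\Psi_\lambda(L)]+\int_0^\infty(F_\lambda-f_\lambda)(h(s))\,ds.
\end{align}
Then $\Pi$ is continuous and has a unique root $\lambda^*$, and $F_{\lambda^*}$ has a largest zero $x^*\in[0,1)$. The threshold policy
\begin{align}\label{eq_threshold}
S_k=\max\{C_{k-1},\,U_{k-1}+z^*\},\qquad z^*\triangleq h^{-1}(x^*),
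\end{align}
is optimal for problem \eqref{opt_iir} with value $\lambda^*$. It never waits after a failed attempt.
\end{theorem}

\begin{Proof}
{\it Step 1: the memory term preserves convexity.} Let $H$ be continuous, convex and nonincreasing on $[0,1]$ with $H(1)=0$. We claim that $\kappa\cdot(H\circ R)$ has the same properties. By Lemma~\ref{lem_kappa}, only convexity needs proof. Bernstein polynomials preserve convexity, monotonicity and endpoint values, and converge uniformly, so we may assume that $H$ is smooth. With $H$ and its derivatives evaluated at $R(x)$,
\begin{align}\label{eq_second}
\big(\kappa\cdot(H\circ R)\big)''=\kappa''H+(-2\kappa'R'-\kappa R'')\,|H'|+\kappa(R')^2H''.
\end{align}
The last two terms are nonnegative, which settles the points where $\kappa''\ge0$. Convexity and $H(1)=0$ give $H(y)\le(1-y)|H'(y)|$. Hence, where $\kappa''<0$, \eqref{eq_second} is at least
\begin{align}
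|H'|\big(\kappa''(1-R)-2\kappa'R'-\kappa R''\big)=|H'|\big(\kappa(1-R)\big)''=|H'|\big((1-x)R'''-2R''\big)\ge0.
\end{align}

{\it Step 2: $\mathcal T_\lambda$ maps $\mathcal F_\lambda$ into itself.} Let $f\in\mathcal F_\lambda$. Each $\varphi_t$ is affine with slope $e^{-t}$ and fixes $1$. So $H_f$ is convex and $H_f(1)=0$. It is nonincreasing, because $f$ is $1$-Lipschitz and $e^{-L}\le e^{-Y}$. Also $H_f(y)\le1-y$, because $f\le1-\lambda$.

By Step 1, the last term in \eqref{eq_F} is convex and nonincreasing. It lies between $0$ and $\kappa(1-R)=(1-x)R'\le1-x$. The expectation in \eqref{eq_F} is convex, nondecreasing, $1$-Lipschitz, and equal to $1-\lambda$ at $x=1$. Therefore $F_f$ is convex, and
\begin{align}\label{eq_Fbounds}
F_f(y)-F_f(x)\le y-x\quad(x\le y),\qquad |F_f(x)-(1-\lambda)|\le1-x.
\end{align}
If $x_0$ minimizes $[F_f]^+$, then $(\mathcal T_\lambda f)(x)=[F_f(\max\{x,x_0\})]^+$. This function belongs to $\mathcal F_\lambda$.

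{\it Step 3: the fixed point.} Let $f_1,f_2$ be continuous with $|f_1-f_2|\le\psi$, where $\psi$ is nonincreasing. Since $\varphi_L\ge h(L)$ and $\kappa$ is nonincreasing,
\begin{align}
|\mathcal T_\lambda f_1-\mathcal T_\lambda f_2|(x)\le\E\big[(1-\gamma+\gamma\kappa(x))\,\psi(h(L))\big].
\end{align}
Apply this first with the constant $\psi=\|f_1-f_2\|_\infty$, and then with $\psi=(q+p\kappa)\|f_1-f_2\|_\infty$. We find that $\mathcal T_\lambda$ is nonexpansive and that $\mathcal T_\lambda^2$ is a contraction with modulus
\begin{align}
\alpha=q+p\,\E[\kappa(h(L))]<1.
\end{align}
The set $\mathcal F_\lambda$ is nonempty and closed, so the first assertion follows. For fixed $f$, the coefficient of $\lambda$ in $F_f$ is $-p(1-\kappa)\in[-1,0]$. It follows that $\|f_\lambda-f_{\lambda'}\|_\infty\le2|\lambda-\lambda'|/(1-\alpha)$, and that $F_\lambda$ is continuous in $\lambda$ as well. By \eqref{eq_Fbounds}, $|F_\lambda-f_\lambda|(h(s))\le2e^{-s}$, and $0\le\Psi_\lambda(L)\le L$. Dominated convergence shows that $\Pi$ is continuous.

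{\it Step 4: the root.} If $F_\lambda>0$ on $[0,1]$, then $0<f_\lambda\le F_\lambda$, and so $\Pi(\lambda)>0$. This is the case at $\lambda=0$, since $F_0\ge\E[\gamma h(Y)]>0$. At $\lambda=1$ we have $f_\lambda\equiv0$. With $\mu=\E[\gamma e^{-Y}]$, this gives $F_\lambda(x)=-\mu(1-x)(1-R'(x))$ and $\Pi(1)=-\mu(1-R(1))<0$. Hence $\Pi$ has a root, and all its roots lie in $(0,1)$.

Fix any root $\lambda$ and drop the subscripts. Then $F$ is not everywhere positive, while $F(1)=1-\lambda>0$. So $F$ has a largest zero $x^*<1$. By convexity, $f=0$ on $[0,x^*]$ and $f=F$ on $[x^*,1]$.

{\it Step 5: the optimality inequality.} Put $\Gamma(a)=\int_0^a(h(s)-\lambda)\,ds$ and
\begin{align}
\Phi(z)=\E\big[\gamma\big(\Gamma(z+Y)-\Gamma(r(z)+Y)+\Psi(r(z)+L)\big)+(1-\gamma)\Psi(z+L)\big].
\end{align}
We claim that
\begin{align}\label{eq_acoe}
\Phi(z)\ge\Psi(z)\quad\text{for all }z\ge0,\qquad\text{with equality for }z\ge z^*.
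\end{align}
Differentiating and using $r'=\kappa\circ h$ gives $\Phi'=F\circ h$. Since $r(0)=0$, we have $\Phi(0)=\E[\Psi(L)]\ge0$. Thus $\Phi-\Psi$ is constant on $[z^*,\infty)$, and the constant is $\Pi(\lambda)=0$. On $[0,z^*]$ we have $\Psi=0$. The set $\{F\le0\}$ is an interval ending at $x^*$, so $\Phi$ first rises and then falls on $[0,z^*]$; either phase may be empty. Therefore $\Phi\ge\min\{\Phi(0),\Phi(z^*)\}=0$ there, which proves \eqref{eq_acoe}.

{\it Step 6: verification.} Let $V=\Psi-\Gamma$. Since $f\in\mathcal F_\lambda$, we have $0\le V'(s)\le e^{-s}$, so $0\le V\le1$. For any causal policy, let
\begin{align}
I(t)=\int_0^t\big(h(\Delta(s))-\lambda\big)\,ds+V(\Delta(t)).
\end{align}
On a waiting interval $[C_{k-1},S_k]$, $I$ grows at rate $f(h(\Delta(t)))\ge0$. This rate is zero under \eqref{eq_threshold}, which waits only while $\Delta(t)<z^*$.

Within $[S_k,C_k]$, $I$ changes by at most $L_k+1$. Let $\xi_k=I(C_k)-I(S_k)$ and $z_k=S_k-U_{k-1}$. By \eqref{eq_U},
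\begin{align}
\xi_k=\gamma_k\big(\Gamma(z_k+Y_k)-\Gamma(r(z_k)+Y_k)+\Psi(r(z_k)+L_k)\big)+(1-\gamma_k)\Psi(z_k+L_k)-\Psi(z_k).
\end{align}
Its conditional mean given the seed and the first $k-1$ attempts is $\bar\xi_k=\Phi(z_k)-\Psi(z_k)$. By \eqref{eq_acoe}, $\bar\xi_k\ge0$, with equality under \eqref{eq_threshold}.

Next, $\sum_{j\le k}(\xi_j-\bar\xi_j)=o(k)$ a.s. To see this, apply the strong law for bounded martingale differences to the truncated variables $\xi_j1\{L_j\le c\}$. The remainders and their conditional means contribute at most $2\E[(L+1)1\{L>c\}]$ to the limiting average, and this vanishes as $c\to\infty$.

By the ordinary strong law, $L_k=o(k)$, and $O(t)$ attempts start by time $t$. Hence $\liminf I(t)/t\ge0$ a.s., and $I(t)/t\to0$ a.s.\ under \eqref{eq_threshold}. As $V$ is bounded, \eqref{eq_threshold} is optimal with value $\lambda$. Every root of $\Pi$ thus equals the optimal value, so the root is unique. Finally, after a failure $C_k-U_k\ge S_k-U_{k-1}\ge z^*$, and the policy does not wait.
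\end{Proof}

Since $\Pi$ changes sign once, $\lambda^*$ can be computed by bisection. For IIR, the equation $F_{\lambda^*}(x^*)=0$ reads
\begin{align}
\E[\varphi_Y(x^*)]=\lambda^*-\kappa(x^*)\,H_{f_{\lambda^*}}(R(x^*)).
\end{align}
When $R\equiv0$ the last term vanishes, and we recover the rule of \cite[Theorem~1]{arafa-isit} for the OU process. With memory, {\it the threshold is reached no later than the time at which the expected error just before the next delivery equals the optimal average.} The nonnegative correction accounts for the error that a wait would carry into later epochs.

\section{The FR Scheme: Solution of Problem \eqref{opt_fr}}

Under (A1), $r$ is nondecreasing and $1$-Lipschitz, since it is concave and $0\le r(a)\le a$ on a half-line. Let $r'$ denote its right derivative, which is nonincreasing. Then
\begin{align}\label{eq_rho}
0\le r'(a)\le\frac{r(a)}{a}\le\rho\triangleq\frac{r(K)}{K}<1,\qquad a\ge K.
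\end{align}
Let $M,M_1,M_2,\dots$ be i.i.d.\ with $\mathbb P(M=m)=pq^{m-1}$ for $m\ge1$, and let $\tau$ be uniform on $[0,1]$ and independent of them. Define
\begin{align}\label{eq_star}
B=\lim_{j\to\infty}r\big(M_1K+r(M_2K+\dots+r(M_jK)\cdots)\big),\qquad \Delta^*=\bar n+B+(M-1+\tau)K.
\end{align}
The limit is monotone and at most $K\sum_j\rho^jM_j$. So $\E[B]<\infty$, and $r(B+MK)$ has the same law as $B$. We now state the main result.

\begin{theorem}\label{thm_fr}
Assume (A1). Under every causal policy for problem \eqref{opt_fr}, almost surely,
\begin{align}\label{eq_main}
\liminf_{T\to\infty}\frac1T\int_0^Tg(\Delta(t))\,dt\ \ge\ \E[g(\Delta^*)]\qquad\text{for all nondecreasing }g.
\end{align}
For each such $g$, the just-in-time policy is optimal with value $\E[g(\Delta^*)]$, which may be infinite.
\end{theorem}

\begin{Proof}
In Steps 1--4, $g$ is also bounded and Lipschitz, and $G(a)\triangleq g(\bar n+a)$.

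{\it Step 1: the relative cost of never waiting.} For $b\ge0$ and bounded Borel $w$, let
\begin{align}
u_0(b)=\E[G(b+MK)]-G(b),\qquad(\mathcal Aw)(b)=\E\big[r'(b+MK)\,w(r(b+MK))\big].
\end{align}
By \eqref{eq_rho}, $\|\mathcal Aw\|_\infty\le\rho\|w\|_\infty$. Hence $u=\sum_{i\ge0}\mathcal A^iu_0$ is bounded and nonnegative, and $u=u_0+\mathcal Au$. Put $W(b)=\int_0^bu(s)\,ds$, which is nondecreasing and Lipschitz. By a change of variables and Fubini's theorem, the function
\begin{align}
b\mapsto\E\Big[\int_b^{b+MK}G(s)\,ds+W(r(b+MK))\Big]-W(b)
\end{align}
is an integral of $u_0+\mathcal Au-u=0$. It is therefore a constant, which we write as $\lambda K/p=\lambda\E[MK]$. That is,
\begin{align}\label{eq_epoch}
W(b)=\E\Big[\int_b^{b+MK}(G(s)-\lambda)\,ds+W(r(b+MK))\Big].
\end{align}
Set $b=B$ and take expectations. The $W$ terms cancel, and $\mathbb P(M\ge m)=q^{m-1}$ gives
\begin{align}
\lambda=\frac pK\sum_{m\ge1}q^{m-1}\,\E\Big[\int_{B+(m-1)K}^{B+mK}G(s)\,ds\Big]=\E[g(\Delta^*)].
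\end{align}
Splitting \eqref{eq_epoch} according to whether $M=1$ yields
\begin{align}\label{eq_step}
W(b)=\int_b^{b+K}(G(s)-\lambda)\,ds+pW(r(b+K))+qW(b+K).
\end{align}
For $z\ge K$, \eqref{eq_step} at $b=z-K$ gives $p\,(W(z)-W(r(z)))=W(z)-W(z-K)+\int_{z-K}^z(G(s)-\lambda)\,ds$. So there is a constant $c$ with
\begin{align}\label{eq_gap}
0\le W(z)-W(r(z))\le c,\qquad z\ge K.
\end{align}
Since $r(z)\le\rho z$ for $z\ge K$, iterating \eqref{eq_gap} shows that $W(z)=O(\log z)$ as $z\to\infty$.

{\it Step 2: waiting does not help.} The key inequality is
\begin{align}\label{eq_key}
q\,u(b+s)+G(b+s)\le u(b)+G(b),\qquad b\ge0,\quad0\le s\le K.
\end{align}
It holds with $u_0$ in place of $u$. Indeed, $M-1$ equals $0$ with probability $p$ and is otherwise distributed as $M$, so
\begin{align}\label{eq_u0}
q\,u_0(b+s)+G(b+s)=\E[G(b+s+(M-1)K)]\le\E[G(b+MK)]=u_0(b)+G(b).
\end{align}
Let $\mathcal C$ be the cone of bounded nonnegative Borel functions $w$ such that $q\,w(b+s)\le w(b)$ for all $b\ge0$ and $s\in[0,K]$. By \eqref{eq_u0} and the monotonicity of $G$, $u_0\in\mathcal C$.

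The operator $\mathcal A$ maps $\mathcal C$ into itself. To check this, let $w\in\mathcal C$, $z\ge K$ and $s\in[0,K]$. Then $r(z+s)-r(z)\in[0,K]$, and concavity gives $r'(z+s)\le r'(z)$. Hence
\begin{align}
q\,r'(z+s)\,w(r(z+s))\le r'(z)\,w(r(z)),
\end{align}
and we take expectations with $z=b+MK$. Thus $u-u_0=\sum_{i\ge1}\mathcal A^iu_0\in\mathcal C$. Adding its defining inequality to \eqref{eq_u0} proves \eqref{eq_key}.

Now integrate \eqref{eq_key} over $s\in[0,K]$ and use \eqref{eq_step}:
\begin{align}\label{eq_marginal}
K\big(u(b)+G(b)-\lambda\big)\ge q\big(W(b+K)-W(b)\big)+\int_b^{b+K}(G(s)-\lambda)\,ds=p\big(W(b)-W(r(b+K))\big).
\end{align}
The map $b\mapsto r(b+K)$ is a nondecreasing contraction of $[0,\infty)$. Let $b^*$ be its fixed point. For $b\ge b^*$ we have $b^*\le r(b+K)\le b$, so the right side of \eqref{eq_marginal} is nonnegative. Therefore $G-\lambda\ge-u$ on $[b^*,\infty)$, and
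\begin{align}\label{eq_wait}
\int_b^a(G(s)-\lambda)\,ds\ge W(b)-W(a),\qquad b^*\le b\le a.
\end{align}
Adding \eqref{eq_wait} with $a=z-K$ to \eqref{eq_step} at $z-K$ gives
\begin{align}\label{eq_cycle}
\int_b^z(G(s)-\lambda)\,ds\ge W(b)-pW(r(z))-qW(z),\qquad b\ge b^*,\quad z\ge b+K.
\end{align}

{\it Step 3: queuing does not help.} The map $(s,y)\mapsto s-r(s-y)$, for $s\ge y$, is nondecreasing in both arguments. Replacing every $S_k$ by $D_k-\bar n\ge S_k$ keeps the policy causal and, by induction in \eqref{eq_U}, does not decrease any $U_k$. So it does not increase $\Delta(t)$ at any time. We may therefore assume that $D_k=S_k+\bar n$ and $S_{k+1}-S_k\ge K$.

{\it Step 4: the bound for bounded Lipschitz penalties.} Put $B_k=S_k-U_k$ and $Z_k=B_k+S_{k+1}-S_k\ge B_k+K$. Then $B_{k+1}=r(Z_k)$ if $\gamma_{k+1}=1$, and $B_{k+1}=Z_k$ otherwise. For $t\in[S_k,S_{k+1})$,
\begin{align}
g(\Delta(t+\bar n))=G(a(t)),\qquad a(t)\triangleq B_k+t-S_k.
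\end{align}
Keep the sampling times, but start this recursion from $B_1+b^*$. By \eqref{eq_rho}, this changes $B_k$ by at most $b^*\rho^{\gamma_2+\dots+\gamma_k}$, which tends to $0$ a.s. Since $G$ is Lipschitz, the lower limit in \eqref{eq_main} is unaffected. After the change, $B_k\ge b^*$ for all $k$, and $a(t)\le t+b^*$.

Apply \eqref{eq_cycle} to each complete interval $[S_j,S_{j+1})$, and \eqref{eq_wait} to the last, incomplete one. For $t\in[S_k,S_{k+1})$ this gives
\begin{align}
\int_{S_1}^t\big(G(a(s))-\lambda\big)\,ds\ge W(B_1)-W(a(t))+\sum_{j=1}^{k-1}(p-\gamma_{j+1})\big(W(Z_j)-W(r(Z_j))\big).
\end{align}
Each $Z_j$ is determined by the seed and $\gamma_1,\dots,\gamma_j$. By \eqref{eq_gap}, the sum is a martingale with bounded increments, and so is $o(k)$ a.s. Moreover $k\le1+t/K$ and $W(a(t))=O(\log t)$. Dividing by $t$ proves the bound in \eqref{eq_main} a.s.\ for this $g$.

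{\it Step 5: all penalties at once.} Apply Step 4 to the countably many ramps that rise linearly from $0$ to $1$ between two rational points. Approximating indicators from below shows that, almost surely,
\begin{align}
\liminf_{T\to\infty}\frac1T\int_0^T1\{\Delta(t)>x\}\,dt\ge\mathbb P(\Delta^*>x)\qquad\text{for all }x\ge0.
\end{align}
Any nondecreasing $g$ satisfies $g(a)-g(0)=\int_0^\infty1\{g(a)-g(0)>y\}\,dy$, and each level set here is empty or a half-line. Since $\Delta^*$ has no atoms, Fatou's lemma gives \eqref{eq_main}.

{\it Step 6: just-in-time attains the bound.} Under this policy, $B_0=0$, and $B_k$ equals $r(B_{k-1}+K)$ or $B_{k-1}+K$ according to $\gamma_k$. Extend $\{\gamma_k\}$ to a two-sided i.i.d.\ sequence. Let $B_k^\circ$ be the increasing limit, as $j\to\infty$, of the same recursion started from $0$ at index $-j$. Then $B_k^\circ\ge B_k$, and $\{B_k^\circ\}$ is stationary and ergodic. Counting the gaps between past successes shows that $B_k^\circ$ has the law of $B+(M-1)K$. The ergodic theorem, applied to $K^{-1}\int_0^Kg(\bar n+B_k^\circ+s)\,ds$, bounds the upper limit of the time average by $\E[g(\Delta^*)]$. Together with \eqref{eq_main}, this completes the proof.
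\end{Proof}

For $r\equiv0$ we have $B=0$, and Theorem~\ref{thm_fr} gives the zero-wait and just-in-time conclusions of \cite[Theorem~2, Lemma~1]{arafa-isit} and \cite[Corollary~3]{pan}, with no smoothness, growth or regeneration condition. By Lemma~\ref{lem_kappa}, it also applies to the Kalman filter. There it says that {\it one feedback-free policy minimizes the fraction of time that the MMSE exceeds a given level, for every level.} In particular, if each message carries samples of several independent OU processes, just-in-time sampling minimizes the sum of their errors.

It is natural to ask whether monotonicity of $r$ would be enough. It is not.

\begin{lemma}\label{lem_example}
Theorem~\ref{thm_fr} fails if concavity in (A1) is replaced by the requirement that $r$ be nondecreasing and $1$-Lipschitz.
\end{lemma}
\begin{Proof}
Let $K=\bar n=1$, $p=1/2$, $r(a)=\min\{[a-3/2]^+,1/2\}$, and $g(a)=1\{a>\bar n+5/4\}$. Compare just-in-time with the policy that waits an extra $1/4$ after each success that leaves $B_k=0$.

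Under both policies, an epoch between successes ends with $B_k=0$ if it has one attempt, and with $B_k=1/2$ otherwise. The two starting values are thus equally likely. An epoch that starts from $b$ and includes a wait $w$ has mean length $2+w$ and mean penalty $\E[(b+w+M-5/4)^+]$. The latter equals $7/8$, $1$ and $5/4$ for $b+w=0$, $1/4$ and $1/2$, respectively. By the strong law, the two long term averages are
\begin{align}
\frac{(7/8+5/4)/2}{2}=\frac{17}{32}\qquad\text{and}\qquad\frac{(1+5/4)/2}{2+1/8}=\frac{9}{17}<\frac{17}{32}.
\end{align}
So waiting is strictly better.
\end{Proof}

\section{Discussion: How Much Is Memory Worth?}

We return to the MMSE under FR and compare three systems: arbitrary encoders, the Kalman filter, and the latest-message receiver.

\begin{corollary}\label{cor}
Consider FR with causal, signal-independent sampling, and let $\omega=e^{-2\theta K}$ and $\varepsilon=2\theta K/p$.
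\begin{enumerate}
\item For every $\ell$-bit encoder and estimator as in Lemma~\ref{lem_epi}, the long term average mean square error is at least
\begin{align}\label{eq_converse}
v\left(1-\frac{e^{-2\theta\bar n}(1-\omega)}{2\theta K}\cdot\frac{p(1-\delta)}{1-(q+p\delta)\omega}\right).
\end{align}
\item Under the test channel \eqref{eq_test}, the optimal long term average MMSE is at most
\begin{align}\label{eq_kalman}
v\big(\sqrt{N\varepsilon}+\varepsilon+2\theta\bar n\big).
\end{align}
\end{enumerate}
\end{corollary}
\begin{Proof}
By Lemma~\ref{lem_epi}, Theorem~\ref{thm_fr} and Fatou's lemma, the error in the first part is at least $v\,\E[h(\Delta^*)]$, computed with $R_{\rm PR}$. For this map, $e^{-2\theta r(a)}=1-\delta+\delta e^{-2\theta a}$. Since $r(B+MK)$ has the law of $B$ and $\E[\omega^M]=p\omega/(1-q\omega)$,
\begin{align}
\E[e^{-2\theta B}]=\frac{(1-\delta)(1-q\omega)}{1-(q+p\delta)\omega}.
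\end{align}
Substituting this, $\E[\omega^{M-1}]=p/(1-q\omega)$ and $\E[\omega^\tau]=(1-\omega)/(2\theta K)$ into \eqref{eq_star} gives \eqref{eq_converse}.

For the second part, use $R_{\rm KF}$, which is increasing and concave on $[0,\infty)$, and put $y=\E[h(B)]+\varepsilon$. Since $h(a+t)\le h(a)+2\theta t$, Jensen's inequality gives, as in \cite{sinopoli},
\begin{align}
y-\varepsilon=\E\big[R_{\rm KF}(h(B+MK))\big]\le R_{\rm KF}(y)=y-\frac{y^2}{N+y}.
\end{align}
Hence $y^2\le\varepsilon(N+y)$, and so $y\le\varepsilon+\sqrt{N\varepsilon}$. Finally, $\E[h(\Delta^*)]\le y+2\theta\bar n$.
\end{Proof}

The optimal error of the latest-message receiver in \cite{arafa-isit} is \eqref{eq_converse} with $q+p\delta$ replaced by $q$. That receiver never does better than $\delta v$, however slowly the process varies. In contrast, \eqref{eq_kalman} is $v\cdot O(\sqrt\theta)$ as $\theta\to0$ with $\ell$, $n$, $T_b$, $\beta$ and $p$ fixed. Under the test channel model, {\it discarding old messages therefore costs an unbounded factor for slow processes, although the optimal FR sampling times are the same with and without memory.}

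This gain relies on quantization noise that is independent across samples, which a fixed deterministic quantizer does not provide. The bound \eqref{eq_converse} does hold for such quantizers, but we do not claim that they attain it, or that just-in-time sampling is exactly optimal for their nonlinear filters.

\end{document}
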